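# A Triangle Inequality for the Unconscious Contrastive Learner: Aligning Unpaired Modalities without Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained contrastively on pairs $(A,B)$ and $(B,C)$ are routinely used to compare $A$ with $C$. Che and Eysenbach (2025) justified this practice when $A$ and $C$ are independent given $B$, training is perfect, and the representations are uniform on a sphere. This paper proves a guarantee that needs none of these conditions. The excess InfoNCE loss on the unseen pair is at most an absolute constant times a sum of excess training losses, Sinkhorn divergences between the representation distributions, and conditional mutual informations of the data. The constant does not depend on the dimension, the temperature, or the shape of the representations. In particular, if uniformity is replaced by *any* common distribution, direct comparison loses at most a constant times the information lost by exact Bayesian marginalization. We also show that, at low temperature and polynomial dimension, every near-minimizer of a standard contrastive loss aligns the unseen pair, with an error governed by the data alone. Examples show that each kind of term in our inequality is needed.

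## 1 Introduction

Suppose that an audio encoder and a text encoder have each been aligned with an image encoder. Can we retrieve text from audio by taking an inner product? The Bayesian answer integrates over all images, and it is not clear why one inner product should be a good substitute.

Che and Eysenbach (2025) proved that the two methods rank candidates identically under three assumptions, and called this the "Law" of the unconscious contrastive learner. Their proof evaluates the integral in closed form, which requires a rotationally symmetric distribution of representations. Learned representations can be clustered, low-dimensional or confined to a cone. Their experiments also show direct comparison succeeding when the assumptions appear to fail, and they ask for less restrictive conditions.

Our analysis rests on two ideas. The *first* is to compare methods by how much information they lose, which requires no closed form. The *second* is to use the positive definiteness of $e^{x^\top y}$ in place of symmetry. Positive definiteness gives a Cauchy–Schwarz inequality that falls just short of what we need. We show that this inequality improves itself when it is applied to averages of many replicas.

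The main contribution is a triangle inequality for the contrastive loss (Theorem 1). Let $\mathcal D$ be the excess InfoNCE loss of a pair plus the Sinkhorn divergence between its two representation distributions. For all data distributions and all bounded encoders,

$$
\mathcal D(A,C)\;\lesssim\;\mathcal D(A,B)+\mathcal D(B,C)+I(A;C\mid B)+I(A;B\mid C)+I(B;C\mid A),
$$

with an absolute constant. We draw two consequences. The *first* is a "Law" for every shared representation distribution (Corollary 1). The *second* is a guarantee for training that assumes nothing about the geometry of the solution it finds (Theorem 2).

## 2 Related Work

Alignment through a bridge modality underlies ImageBind (Girdhar et al., 2023) and later methods that strengthen the unpaired connections (Xie et al., 2026). The closest theoretical work is Che and Eysenbach (2025), which builds on the uniformity analysis of Wang and Isola (2020). Oko et al. (2025) and Mehta and Harchaoui (2025) bound zero-shot error in terms of pre-training error and conditional dependence, for predictors that average over the bridge. Mashiah et al. (2026) bound the kernel alignment of separately trained encoders, with constants that depend on the temperature. We know of no earlier comparison between direct comparison and marginalization that is uniform over distributions, dimensions and temperatures.

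We also build on entropic optimal transport. Feydy et al. (2019) proved that the Sinkhorn divergence is nonnegative. Lavenant et al. (2024) showed that its square root violates the triangle inequality. Agarwal et al. (2025) studied compositions of entropic couplings for smooth densities at low temperature.

Several of our tools are borrowed. Reducing dependence by conditioning on a random prefix is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Conditioning on a copy of a variable is due to Zhang and Yeung (1998). One spectral estimate is the Markov type argument of Ball (1992). Embedding a random walk by the square roots of its transition probabilities follows Erschler and Karlsson (2010). The main new ingredients are Lemmas 3 and 4.

## 3 Preliminaries

### 3.1 Problem Statement

Let $A,B,C$ be random variables on standard Borel spaces, with bounded encoders $\phi_A,\phi_B,\phi_C$ into $\mathbb R^d$. We absorb the inverse temperature $\beta$ by writing

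$$X=\sqrt\beta\,\phi_A(A),\qquad Y=\sqrt\beta\,\phi_B(B),\qquad Z=\sqrt\beta\,\phi_C(C).$$

Training sees the scores $X^\top Y$ and $Y^\top Z$. We want to know how good the score $X^\top Z$ is. Logarithms are natural, and $\operatorname{Cov}(U,V)=\mathbb E[U^\top V]-\mathbb E[U]^\top\mathbb E[V]$ is a scalar.

### 3.2 Contrastive learning

Let $\tilde Y$ be an independent copy of $Y$. The large-batch InfoNCE value, with an offset $h$ for each candidate, is

$$\mathcal V_h(A,B)=\mathbb E\big[X^\top Y-h(Y)\big]-\mathbb E\log\mathbb E\big[e^{X^\top\tilde Y-h(\tilde Y)}\mid X\big].$$

Ordinary InfoNCE is the case $h=0$. The excess loss $I(A;B)-\mathcal V_h(A,B)$ is the expected KL divergence from $p(b\mid A)$ to the softmax model. The value also controls retrieval. If $\pi$ is the fraction of candidates scoring at least as high as the true partner, Markov's inequality gives $\mathbb E\log(1/\pi)\ge\mathcal V_h$.

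We define the **regret** as $\mathcal R(A,B)=I(A;B)-\sup_h\mathcal V_h(A,B)$. It is at most the ordinary excess loss. For bounded random vectors, set

$$\Psi(U,V)=\sup\big\{\operatorname{Cov}(U',V')-I(U';V')\;:\;U'\sim U,\ V'\sim V\big\},\qquad \Psi(U)=\Psi(U,U).$$

These quantities are nonnegative, depend only on the marginal laws, and are unchanged by translations. Also $\Psi(-U)=\Psi(U)$. Duality for entropic transport (see Lavenant et al., 2024, Section 2) states that

$$\mathcal R(A,B)=I(A;B)-\operatorname{Cov}(X,Y)+\Psi(X,Y).$$

The best offset depends only on the laws of $X$ and $Y$, so it can be found without paired data.

The Sinkhorn divergence between the centered laws of $X$ and $Y$, for the cost $\frac12\|x-y\|^2$, is

$$\mathcal S(A,B)=\tfrac12\Psi(X)+\tfrac12\Psi(Y)-\Psi(X,Y).$$

It vanishes when the laws agree up to a translation. Our central quantity is the **deficit**

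$$\mathcal D(A,B)=\mathcal R(A,B)+\mathcal S(A,B)=I(A;B)-\operatorname{Cov}(X,Y)+\tfrac12\Psi(X)+\tfrac12\Psi(Y).\tag{1}$$

Feydy et al. (2019, Theorem 1) proved that $\mathcal S\ge0$ for compactly supported laws. Hence $0\le\mathcal R\le\mathcal D$, and every bounded pair $(U,V)$ satisfies

$$\operatorname{Cov}(U,V)\le I(U;V)+\tfrac12\Psi(U)+\tfrac12\Psi(V).\tag{2}$$

### 3.3 Key assumptions

The original "Law" uses three assumptions.

**Assumption 1.** $A\perp C\mid B$.

**Assumption 2.** On each trained pair, the exponentiated score is a constant multiple of the density ratio, $\frac{p(a,b)}{p(a)p(b)}$ or $\frac{p(b,c)}{p(b)p(c)}$ respectively.

**Assumption 3.** All three representations are uniform on the unit sphere.

Theorem 1 makes none of them. It charges $I(A;C\mid B)$ for violating the first and $\mathcal R$ for violating the second. For the third it charges only $\mathcal S$, so non-uniformity is free as long as the modalities share it.

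## 4 Direct Comparison of Arbitrary Representations

Until Section 4.5, all random variables take finitely many values. As with mutual information, $\operatorname{Cov}(U,V\mid W)$, $\Psi(U\mid W)$ and $\mathcal D(A,B\mid W)$ are computed under the conditional law and then averaged over $W$. The variance of $U$ explained by $W$ is

$$G(U;W)=\mathbb E\big\|\mathbb E[U\mid W]-\mathbb EU\big\|^2.$$

We say that $W$ is *generated from* $V$ if it is a function of $V$ and fresh randomness.

### 4.1 Conditioning on Side Information

Suppose that $X$ and $Y$ are centered, which does not change (1). For a side variable $W$, define

$$m_A=\mathbb E[X\mid W],\qquad e_A=\Psi(X)+I(A;W)-\mathbb E\|m_A\|^2,$$

and likewise for the other modalities. Define also

$$\lambda_{AB}(W)=\tfrac12I(A;W\mid B)+\tfrac12I(B;W\mid A).$$

**Lemma 1.** *For all $U$ and $W$,*

$$\Psi(U\mid W)\le\Psi(U)+I(U;W)-G(U;W).\tag{3}$$

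*In particular $e_A\ge\Psi(X\mid W)\ge0$. Moreover,*

$$\mathcal D(A,B)+\lambda_{AB}(W)=\tfrac12(e_A+e_B)+\tfrac12\mathbb E\|m_A-m_B\|^2-\operatorname{Cov}(X,Y\mid W)+I(A;B\mid W),\tag{4}$$

*and therefore*

$$\mathcal D(A,B\mid W)+\tfrac12\mathbb E\big\|\mathbb E[X-Y\mid W]\big\|^2\le\mathcal D(A,B)+\lambda_{AB}(W).\tag{5}$$

Both terms on the left of (5) are nonnegative, and we will use each of them separately.

*Proof.* Given $W$, draw $(U,U')$ from an optimal self-coupling of the conditional law of $U$. Then $U'\sim U$, and

$$\operatorname{Cov}(U,U')=\operatorname{Cov}(U,U'\mid W)+G(U;W),\qquad I(U;U')\le I(U;W)+I(U;U'\mid W).$$

Subtracting gives (3).

For (4), substitute $\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,Y\mid W)+\mathbb E[m_A^\top m_B]$ into (1). Then use the chain rule $I(A;B)+I(A;W\mid B)=I(A;W)+I(A;B\mid W)$, averaged with the same identity with $A$ and $B$ exchanged. Finally, (5) follows from (4) because $e_A\ge\Psi(X\mid W)$ and $e_B\ge\Psi(Y\mid W)$. ∎

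### 4.2 Building intuition via stable distributions

The Euclidean triangle inequality is too weak for our purpose. It loses an amount of order $\mathbb E\|X-Y\|^2$, which information does not control. For example, under Assumptions 2 and 3 with $\beta=\sqrt d$, the information $I(A;B)$ stays bounded while $\mathbb E\|X-Y\|^2\approx2\sqrt d$.

We will apply the Euclidean inequality only to the conditional means $m_A,m_B,m_C$, and control the residuals through $e_A,e_B,e_C$. Identity (4) would bound these quantities if its covariance term were absent. Bounding that term by (2) cancels $\frac12(e_A+e_B)$ exactly. We therefore need a version of (2) with a coefficient below $\frac12$.

No such version holds in general. If $U=V=\pm R$ is a fair sign, the covariance is $R^2$, the information is $\log2$, and $\Psi(U)\le R^2$. Here a single bit explains a large variance. The next definition excludes this behavior.

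**Definition.** The law of $V$ is **$M$-stable** if $G(V;W)\le M\,I(V;W)$ for every jointly distributed $W$.

**Lemma 2.** *For every $V$ and $M>0$, some $W$ generated from $V$ maximizes $G(V;W)-M\,I(V;W)$ over all side variables. Given any value of such a $W$, the law of $V$ is $M$-stable.*

We call this $W$ an **$M$-stabilizer** of $V$.

*Proof.* Let $\alpha$ be the law of $V$ and $\alpha_W$ its conditional law. The objective equals $\mathbb EF(\alpha_W)-F(\alpha)$, where $F$ is the squared norm of the mean plus $M$ times the entropy. The graph of $F$ over the probability simplex has a compact convex hull. The highest point of this hull above $\alpha$ is a finite mixture, which defines an optimal $W$. If some conditional law were not $M$-stable, splitting it further would increase the objective. ∎

### 4.3 Two Lemmas on Stability

Our key lemma shows that stability alone is enough to improve (2).

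**Lemma 3.** *Let $M,t\ge1$, and let $n\ge4Mt^2$ be an even integer. If the law of $V$ is $M$-stable, then every jointly distributed $U$ satisfies*

$$t\operatorname{Cov}(U,V)\le n\,I(U;V)+\tfrac12\Psi(U)+\tfrac12\Psi(V).$$

The proof shows that any violation would produce another violation twice as large.

*Proof.* Fix a finite set $\Omega$ in a ball of radius $R$ about the origin. Call $(U,V,M,t,n)$ *admissible* if it meets the hypotheses and $U,V$ take values in $\Omega$. Its *violation* is

$$\zeta=t\operatorname{Cov}(U,V)-n\,I(U;V)-\tfrac12\Psi(U)-\tfrac12\Psi(V).$$

Pinsker's inequality gives $\operatorname{Cov}(U,V)\le R^2\sqrt{2I(U;V)}$, so $\zeta\le t^2R^4/(2n)\le R^4/8$. Hence the supremum $\eta$ of all violations is finite. We will show that every admissible tuple has $\zeta\le\eta/2$. This gives $\eta\le0$, as required.

*Step 1: replicate.* Given $U$, draw $V_1,\dots,V_n$ independently from the conditional law of $V$. Let $\bar V$ be their average, and put $T=\sum_iI(V_i;V_{<i})$. The chain rule gives $I(U;V_{1:n})=n\,I(U;V)-T$. Applying (2) to $(U,t\bar V)$ yields

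$$\zeta\le\tfrac12\big[\Psi(t\bar V)-\Psi(V)\big]-T.\tag{6}$$

Take an optimal self-coupling $(t\bar V,t\bar V')$. Extend it to tuples $(V_{1:n},V'_{1:n})$ by sampling each tuple independently, given its own average. Then $J:=I(V_{1:n};V'_{1:n})$ equals $I(\bar V;\bar V')$. From now on let $i,j$ be independent uniform indices. Both $V_i$ and $V'_j$ have the law of $V$, each is independent of $(i,j)$, and

$$\Psi(t\bar V)=t^2\operatorname{Cov}(V_i,V'_j)-J.\tag{7}$$

*Step 2: pin.* Let $W_0=(i,j,V_{<i},V'_{<j})$. Applying the chain rule in both tuples gives

$$I(V_i;V'_j\mid W_0)=J/n^2.$$

Put $s=(T+J)/n$. Then

$$I(V_i;W_0)\le\frac1n\sum_{k=1}^n\Big[I(V_k;V_{<k})+I(V_k;V'_{1:n}\mid V_{<k})\Big]=s,$$

and likewise $I(V'_j;W_0)\le s$.

*Step 3: restore stability.* Given $W_0$, let $W_1$ be a $2M$-stabilizer of $V'_j$. Write $W=(W_0,W_1)$ and $s'=I(V'_j;W_1\mid W_0)$. The stabilizer does at least as well as a constant, and the unconditional law of $V'_j$ is $M$-stable. Therefore

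$$2Ms'\le G(V'_j;W)-G(V'_j;W_0)\le M\,I(V'_j;W)\le M(s+s'),$$

so $s'\le s$. Because $W_1$ is generated from $(V'_j,W_0)$, data processing gives

$$I(V_i;W)\le2s,\qquad I(V'_j;W)\le2s,\qquad I(V_i;V'_j\mid W)\le J/n^2.$$

Let $g=\frac12[G(V_i;W)+G(V'_j;W)]$. By $M$-stability, $g\le2Ms$.

*Step 4: recurse.* Given any value of $W$, the tuple $(V_i,V'_j,2M,t^2,n^2/2)$ is admissible. Indeed, $n^2/2$ is even and is at least $8M^2t^4\ge4(2M)t^4$. Its violation is thus at most $\eta$. Averaging over $W$ and using (3),

$$t^2\operatorname{Cov}(V_i,V'_j\mid W)\le\eta+J/2+\Psi(V)+2s-g.$$

The covariance of the two conditional means is at most $g$. Hence

$$t^2\operatorname{Cov}(V_i,V'_j)\le\eta+J/2+\Psi(V)+2s+(t^2-1)g.$$

The last two terms sum to at most $2Mt^2s\le(T+J)/2$. By (7), $\Psi(t\bar V)-\Psi(V)\le\eta+T/2$. Now (6) gives $\zeta\le\eta/2$. ∎

To use Lemma 3 we must stabilize the bridge representation. The next lemma bounds how much information this reveals.

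**Lemma 4.** *If $W$ is a $4$-stabilizer of $Y$, then $I(B;W)\le8\,\mathcal D(A,B)+9\,I(A;B)$.*

*Proof.* Center $X$ and $Y$. Write $\mathcal D=\mathcal D(A,B)$, $I=I(A;B)$ and $s=I(B;W)=I(Y;W)$. Define

$$u(A)=\mathbb E[Y\mid A],\qquad v(B)=\mathbb E[X\mid B],\qquad Q=\mathbb E\|u(A)-v(B)\|^2.$$

*Step 1: bound $Q$.* Extend $(A,B)$ to a Markov chain $B'-A-B-A'$ in which every adjacent pair has law $p(a,b)$. Let $\Lambda=u(A')-v(B')$. We have

$$\mathbb E[Y^\top u(A')]=\mathbb E\|u\|^2,\qquad \mathbb E[X^\top v(B')]=\mathbb E\|v\|^2.$$

By the Markov property, $\mathbb E[X^\top u(A')]$ and $\mathbb E[Y^\top v(B')]$ both equal $\mathbb E[u(A)^\top v(B)]$. Thus $\mathbb E[(Y-X)^\top\Lambda]=Q$.

Let $P$ be the operator $f\mapsto\mathbb E[f(B)\mid A]$. In $L^2$ notation,

$$Q=\|u\|^2+\|v\|^2-2\langle u,Pv\rangle,\qquad \mathbb E\|\Lambda\|^2=\|u\|^2+\|v\|^2-2\langle u,PP^*Pv\rangle.$$

Every singular value $\rho\in[0,1]$ satisfies $0\le6\rho-2\rho^3\le4$. Hence $x^2+y^2-2\rho^3xy\le3(x^2+y^2-2\rho xy)$ for all real $x,y$. Expanding in singular vectors gives $\mathbb E\|\Lambda\|^2\le3Q$.

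Next, $I(A;A',B'\mid B)=I(A;B'\mid B)\le I$, and symmetrically $I(B;A',B'\mid A)\le I$. So (5) gives $\mathbb E\|\mathbb E[Y-X\mid A',B']\|^2\le2\mathcal D+2I$. By Cauchy–Schwarz, $Q^2\le3Q(2\mathcal D+2I)$. Therefore

$$Q\le6(\mathcal D+I).$$

*Step 2: compare $W$ with $A$.* Take $A,A',W$ independent given $B$. Apply (5) to the pair $(A',B)$ with side variable $(A,W)$. Here $I(A';A,W\mid B)=0$ and $I(B;A,W\mid A')\le I+s$. The representation of $A'$ has conditional mean $v(B)$ given $(A,B,W)$. Hence

$$\mathbb E\big\|\mathbb E[Y-v(B)\mid A,W]\big\|^2\le2\mathcal D+I+s.$$

Write $Y-u(A)=(Y-v(B))+(v(B)-u(A))$. Then

$$G(Y;A,W)-G(Y;A)=\mathbb E\big\|\mathbb E[Y-u(A)\mid A,W]\big\|^2\le2(2\mathcal D+I+s)+2Q.$$

The stabilizer does at least as well as the side variable $A$, so

$$4s-4I\le G(Y;W)-G(Y;A)\le16\mathcal D+14I+2s.$$

Rearranging proves the lemma. ∎

### 4.4 The "Law" as a Triangle Inequality

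**Theorem 1.** *For every joint distribution of $(A,B,C)$ and all bounded encoders, in every dimension and at every temperature,*

$$\mathcal R(A,C)\le\mathcal D(A,C)\le28\big[\mathcal D(A,B)+\mathcal D(B,C)\big]+30\,I(A;C\mid B)+229\big[I(A;B\mid C)+I(B;C\mid A)\big].$$

The encoders enter the right side only through the two trained pairs. The other terms are properties of the data. They are small when the three pairs share nearly the same information.

*Proof.* We treat finite alphabets here and pass to the limit in Section 4.5. Center $X,Y,Z$, and write

$$a=I(A;B\mid C),\qquad b=I(B;C\mid A),\qquad c=I(A;C\mid B).$$

*Step 1: extract the shared information.* Let $C'$ be an independent copy of $C$ given $(A,B)$. Then

$$I(A;B\mid C')=a,\qquad\lambda_{AB}(C')=\tfrac12(b+c).$$

Conditional independence gives $I(B;C,C'\mid A)\le2b$. Since $I(A;B)-I(B;C)=a-b$,

$$I(B;C\mid C')=I(B;C,C')-I(B;C)\le I(A;B)+2b-I(B;C)=a+b.$$

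Exchanging $A$ and $B$ gives $I(A;C\mid C')\le a+c$. Also $I(B;C'\mid C)=I(B;C\mid C')$ by symmetry, and $I(C;C'\mid B)\le c$ by data processing. Thus $\lambda_{BC}(C')\le\frac12(a+b+c)$.

*Step 2: stabilize the bridge.* Given $C'$, let $W_1$ be a $4$-stabilizer of $Y$. Put $W=(C',W_1)$ and $s=I(B;W_1\mid C')$. Apply Lemma 4 for each value of $C'$, and then (5):

$$s\le8\,\mathcal D(A,B\mid C')+9a\le8\,\mathcal D(A,B)+9a+4b+4c.\tag{8}$$

Because $W_1$ is generated from $(B,C')$, Step 1 implies

$$I(A;B\mid W)\le a,\qquad I(B;C\mid W)\le a+b,\qquad I(A;C\mid W)\le a+c+s,$$

$$\lambda_{AB}(W)\le\tfrac12(b+c+s),\qquad\lambda_{BC}(W)\le\tfrac12(a+b+c+s).$$

*Step 3: use the trained pairs.* Define the $m$'s and $e$'s using this $W$. Lemma 3, applied given $W$ with $(M,t,n)=(4,2,64)$, yields

$$\operatorname{Cov}(X,Y\mid W)\le32\,I(A;B\mid W)+\tfrac14(e_A+e_B).$$

Insert this into (4), multiply by four, and discard nonnegative terms:

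$$e_A+\mathbb E\|m_A-m_B\|^2\le4\,\mathcal D(A,B)+2(b+c+s)+124a.$$

The same argument for $(C,B)$ gives

$$e_C+\mathbb E\|m_C-m_B\|^2\le4\,\mathcal D(B,C)+2(a+b+c+s)+124(a+b).$$

*Step 4: pass to the unseen pair.* Apply (2) to $(X,-Z)$ given $W$:

$$-\operatorname{Cov}(X,Z\mid W)\le I(A;C\mid W)+\tfrac12(e_A+e_C).$$

Identity (4) for $(A,C)$ and the Euclidean triangle inequality now give

$$
\begin{aligned}
\mathcal D(A,C)&\le e_A+e_C+\mathbb E\|m_A-m_B\|^2+\mathbb E\|m_C-m_B\|^2+2I(A;C\mid W)\\
&\le4\,\mathcal D(A,B)+4\,\mathcal D(B,C)+252a+128b+6c+6s\\
&\le52\,\mathcal D(A,B)+4\,\mathcal D(B,C)+306a+152b+30c,
\end{aligned}
$$

where the last line uses (8). Exchanging $A$ and $C$ exchanges $a$ and $b$. Averaging the two resulting bounds proves the theorem. ∎

We can now replace uniformity by any shared distribution. No offsets are needed in this case.

**Corollary 1 (The "Law" without uniformity).** *Suppose that Assumptions 1 and 2 hold and that the three representations have the same law. Let $\delta=I(A;B)-I(A;C)$. Then*

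$$\delta\;\le\;I(A;B)-\mathcal V_0(A,C)\;=\;\mathbb E[X^\top Y]-\mathbb E[X^\top Z]\;\le\;459\,\delta.$$

Exact marginalization attains the value $I(A;C)$ and so loses $\delta$. Even a model trained on $(A,C)$ pairs cannot lose less. Direct comparison is within a constant factor of this optimum on every instance.

The corollary also gives a diagnostic. The drop in mean score can be estimated from evaluation pairs, and it determines up to a constant how much information any method must lose.

*Proof.* Let $\mu$ be the common law. Both $(X,Y)$ and $(Y,Z)$ have density proportional to $e^{x^\top y}$ with respect to $\mu\otimes\mu$. They therefore have the same normalizing constant $K$, and

$$I(A;B)=I(B;C)=\log K+\mathbb E[X^\top Y].$$

Both trained deficits vanish. Assumption 1 gives $I(A;C\mid B)=0$ and $I(A;B\mid C)=I(B;C\mid A)=\delta$. Theorem 1 then gives $0\le\mathcal R(A,C)\le458\,\delta$.

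Since the marginals agree, $\mathcal V_h(A,B)-\mathcal V_h(A,C)=\mathbb E[X^\top Y]-\mathbb E[X^\top Z]$ for every $h$. The offset $h=0$ attains $I(A;B)$ on the first pair, so it is optimal for both pairs. Hence $I(A;B)-\mathcal V_0(A,C)=\delta+\mathcal R(A,C)$. ∎

### 4.5 Extension to Continuous Data and Distance Critics

To finish the proof of Theorem 1, assume that its right side is finite. Then $I(A;B)$ and $I(B;C)$ are finite. By the chain rule, so are $I(A;B,C)$, $I(B;A,C)$ and $I(A;C)$.

Quantize each modality along increasing finite partitions that generate its $\sigma$-field. Choose them so that the quantized encoders converge uniformly. Mutual informations converge along such partitions. The conditional ones also converge, since they are differences of the five finite quantities above. Covariances converge by uniformity.

Finally, $\Psi(X)$ is the supremum of $\operatorname{Cov}(X,X')-I(A;A')$ over self-couplings $(A,A')$. One direction is data processing, and the other follows by sampling each input given its representation. In this form $\Psi$ is continuous under uniform convergence of the encoder. The inequality therefore passes to the limit.

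Theorem 1 also covers the critic $-\frac12\|x-y\|^2$. It differs from $x^\top y$ by an offset and a function of the query, so it has the same regret.

## 5 A Training Objective for Which the "Law" Holds

One way to make the deficit small is to draw negatives from both modalities, as in the SimCLR loss (Chen et al., 2020; see also Mager et al., 2026). Let $T$ be an independent sample from the even mixture of the laws of $X$ and $Y$. The large-batch loss is

$$\mathcal L(A,B)=-\mathbb E[X^\top Y]+\tfrac12\mathbb E\log\mathbb E[e^{X^\top T}\mid X]+\tfrac12\mathbb E\log\mathbb E[e^{Y^\top T}\mid Y].$$

Keeping only the negatives from the same modality and using the Gibbs variational principle gives

$$\mathbb E\log\mathbb E[e^{X^\top T}\mid X]\ge\Psi(X)+\|\mathbb EX\|^2-\log2,$$

and likewise for $Y$. Therefore

$$\mathcal D(A,B)\le\mathcal L(A,B)+I(A;B)+\log2.\tag{9}$$

It remains to show that training can make the right side small.

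Consider a relay that starts at $B_0=B$. In round $k$, a fair coin $\xi_k$ selects modality $A$ or $C$. We sample an item of that modality given $B_{k-1}$, and then sample $B_k$ given that item. Define

$$W_k=(B_k,\xi_1,\dots,\xi_k),\qquad\bar I=\tfrac12\big[I(A;B)+I(B;C)\big],\qquad\delta_k=\bar I-I(B;W_k).$$

Thus $\delta_k$ is the information lost after $k$ rounds of back-translation. It depends only on the data. By data processing, it is nonnegative and nondecreasing in $k$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Suppose that Assumption 1 holds and that each modality takes at most $N\ge3$ values. Let $\beta\ge\log^2N$, $d\ge c_0\beta^2\log N$ and $n=\lceil\beta\rceil+1$. If unit-norm encoders minimize $\mathcal L(A,B)+\mathcal L(B,C)$ over all unit-norm encoders to within $\varepsilon$, then*

$$\mathcal R(A,C)\le1000\,\delta_n+28\,\varepsilon+336.$$

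The proof is in Appendix A. Neither Assumption 2 nor Assumption 3 is used. Both $\beta$ and $d$ can be polynomial in the bit length of the inputs.

For example, let $B$ be uniform on a $k$-dimensional discrete torus with $N$ points. Let $A$ and $C$ add independent noise in $\{-1,0,1\}^k$. Then $\delta_n\le k\log(4n+1)$. With $\beta=\log^2N$, every minimizer has regret $O(k\log\log N)$, out of $I(A;C)=\log N-O(k)$ available nats.

## 6 Examples

We now check that each kind of term in Theorem 1 is needed.

**The Sinkhorn divergence.** Let $A=B=C$ be uniform on $q$ values, and let $\mathbf e_j$ denote standard basis vectors. Take $\phi_A(j)=(\mathbf e_j,0)$, $\phi_C(j)=(0,\mathbf e_j)$ and $\phi_B(j)=(\mathbf e_j,\mathbf e_j)/\sqrt2$. All conditional informations vanish, and both training regrets tend to zero as $\beta\to\infty$. Yet $X^\top Z=0$, so $\mathcal R(A,C)=\log q$.

**The training regret.** With the same data and constant encoders, all other terms vanish and $\mathcal R(A,C)=\log q$.

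**Conditional dependence.** Let $A=C$ be uniform on $q$ values, and let $B$ and the encoders be constant. Then $I(A;C\mid B)$ is the only nonzero term, and $\mathcal R(A,C)=\log q$.

**The information lost through the bridge.** One might hope that, in the setting of Corollary 1, direct comparison is useful whenever marginalization is. This fails even when almost half of the information survives.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. There are models with unit-norm encoders that satisfy the hypotheses of Corollary 1 and have the following properties as $q\to\infty$.*

1. *$I(A;C)\ge(\frac12-o(1))\,I(A;B)$.*
2. *The Bayes rule finds the partner of $A$ among $\lceil q^{1-\varepsilon}\rceil$ independent distractors with probability $1-o(1)$.*
3. *Direct comparison finds it among $\lceil q^{\varepsilon}\rceil$ independent distractors with probability $o(1)$.*

*Moreover, the constant $459$ in Corollary 1 cannot be replaced by a number below $2$.*

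The proof is in Appendix B.

## 7 Conclusion

Direct comparison does not rely on uniform representations. If the trained pairs are well fit, the modalities have similar representation distributions, and the three pairs share nearly the same information, then one inner product is nearly as good as integrating over the bridge. This holds with the same constants in every dimension and at every temperature.

**Limitations.** Our guarantee bounds an average loss, so it does not recover the exact pointwise identity of the uniform case. The constants are large, and Corollary 1 guarantees a positive value only when $\delta<I(A;B)/459$. Proposition 1 shows that some restriction of this form is unavoidable, but the best constant between $2$ and $459$ remains open. When the marginals differ, the regret allows offsets computed from unpaired samples. All results concern population losses, and we do not analyze sampling error or optimization.

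## Appendix A. The "Law" for Trained Encoders

*Proof of Theorem 2.* We construct encoders with small loss, and then apply Theorem 1 to any encoders that do nearly as well.

*Step 1: choose a round.* Write $J_k=I(B;W_k)$. Conditioning on the first coin and applying data processing through the first sampled item gives

$$2J_{k+1}\le I(A;W_k)+I(C;W_k).$$

Since $J_1-J_n\le\delta_n$, some $1\le k\le n-1$ has $J_k-J_{k+1}\le\delta_n/\beta$. Fix this $k$ and put $W=W_k$. As $W$ is generated from $B$, we have $I(B;W\mid A)=J_k-I(A;W)$, and likewise for $C$. Thus

$$I(B;W\mid A)+I(B;W\mid C)\le2\delta_n/\beta,\qquad I(A;W)+I(C;W)\ge2\bar I-2\delta_n.\tag{10}$$

*Step 2: bound the positive term.* Encode each item $x$, of any modality, by the unit vector $\phi(x)=\big(\sqrt{p(w\mid x)}\big)_w$. Since $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$,

$$\beta-\mathbb E[X^\top Y]=\tfrac\beta2\,\mathbb E\|\phi(A)-\phi(B)\|^2\le\tfrac\beta2\,I(B;W\mid A).\tag{11}$$

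*Step 3: bound the negative terms.* Given $A$, draw an item $D$ from the distribution of negatives reweighted by $e^{\beta\phi(A)^\top\phi(\cdot)}$. Put $r^2=\mathbb E\|\phi(A)-\phi(D)\|^2$. This reweighting attains equality in the Gibbs variational principle, and its expected KL cost is at least $I(A;D)$. Therefore

$$\mathbb E\log\mathbb E[e^{X^\top T}\mid X]\le\beta-\tfrac\beta2r^2-I(A;D).$$

We bound $I(A;D)$ by correlated sampling (Kleinberg and Tardos, 2002). One random seed can produce a sample from every distribution on a finite set, in such a way that the samples from $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.

Draw the seed and the coins $\xi$ independently of $(A,D)$. Use the seed to sample $\hat B\sim p(b_k\mid A,\xi)$ and $\hat B'\sim p(b_k\mid D,\xi)$. Since $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|$, these samples differ with probability at most $2r$. Data processing and Fano's inequality give

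$$I(A;W)=I(A;\hat B,\xi)\le I(A;\hat B',\xi)+H(\hat B\mid\hat B')\le I(A;D)+\log2+2r\log N.$$

Now $2r\log N-\beta r^2/2\le2\log^2N/\beta\le2$. Hence

$$\mathbb E\log\mathbb E[e^{X^\top T}\mid X]\le\beta-I(A;W)+3.\tag{12}$$

The same argument applies to queries from $B$ and from $C$.

*Step 4: combine.* Using (11), (12) and $I(B;W)\ge I(A;W)$,

$$\mathcal L(A,B)\le\tfrac\beta2I(B;W\mid A)-I(A;W)+3.$$

Adding the corresponding bound for $(B,C)$ and using (10) gives

$$\mathcal L(A,B)+\mathcal L(B,C)+2\bar I\le3\delta_n+6.$$

By the Johnson–Lindenstrauss lemma (1984), our at most $3N$ unit vectors can be replaced by unit vectors in $\mathbb R^d$ with every inner product changing by at most $1/\beta$. This raises each loss by at most $2$. By (9), every $\varepsilon$-minimizer therefore satisfies

$$\mathcal D(A,B)+\mathcal D(B,C)\le3\delta_n+\varepsilon+12.$$

Finally, consider two rounds of the relay. If the coins differ, the relay passes through a pair with the law of $(A,C)$, by Assumption 1. Data processing then gives $J_2\le\frac12\bar I+\frac12I(A;C)$. Consequently

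$$I(A;B\mid C)+I(B;C\mid A)=2\big(\bar I-I(A;C)\big)\le4\delta_2\le4\delta_n.$$

Theorem 1 yields $\mathcal R(A,C)\le28(3\delta_n+\varepsilon+12)+916\,\delta_n$, which is the claim. ∎

## Appendix B. An Impossibility Result

*Proof of Proposition 1.* Each item is a triple $(j,\sigma,\tau)$, uniform on $\{1,\dots,q\}\times\{\pm1\}^m\times\{\pm1\}^m$. We call $j$ its label. Let $v=2\log(q\log q)$ and $w=\sqrt{\log q}$. In every modality, represent the item by

$$\big((v/m)^{1/4}\,\mathbf e_j\otimes\sigma,\ (w/m)^{1/4}\,\tau\big).$$

These vectors have a common squared norm, which we take as $\beta$. The score is

$$f=\sqrt{v/m}\;\mathbf 1\{j=j'\}\,\sigma^\top\sigma'+\sqrt{w/m}\;\tau^\top\tau'.$$

By symmetry, the average $\kappa$ of $e^f$ over the second item does not depend on the first. Jensen's inequality gives $\kappa\ge1$. Let $A,B,C$ be the stationary Markov chain with transition density $e^f/\kappa$. It satisfies the hypotheses of Corollary 1. We let $m\to\infty$ first and then $q\to\infty$.

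*The label survives.* One step keeps the label with probability tending to $e^{v/2}/(e^{v/2}+q-1)=1-o(1)$. If it does, the coordinates of $\sigma$ evolve independently with correlation $\tanh\sqrt{v/m}$. Otherwise $\sigma$ is resampled. The coordinates of $\tau$ evolve independently with correlation $\tanh\sqrt{w/m}$. Hence

$$I(A;B)=\mathbb Ef(A,B)-\log\kappa\le v+w=(2+o(1))\log q.$$

The labels of $A$ and $C$ agree with probability $1-o(1)$, so Fano's inequality gives $I(A;C)\ge(1-o(1))\log q$. This proves the first claim. With probability $1-o(1)$, none of $\lceil q^{1-\varepsilon}\rceil$ distractors has the label of $A$. Matching labels then succeeds, and the Bayes rule does at least as well. This proves the second claim.

*The score does not survive.* Given the three labels, the coordinatewise products between $A$ and $C$ are independent signs with means $O(1/m)$, for fixed $q$. Thus $\mathbb Ef(A,C)\to0$ and $\limsup_m\mathbb Ef(A,C)^2\le v+w$. The true partner therefore scores $O(\sqrt{\log q})$ in probability.

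With probability $1-o(1)$, none of $\lceil q^\varepsilon\rceil$ distractors has the label of $A$. Their scores then converge to independent $\mathcal N(0,w)$ variables as $m\to\infty$. The largest of these is $(1+o(1))\sqrt{2\varepsilon}\,(\log q)^{3/4}$ in probability, which exceeds the partner's score. This proves the third claim.

Finally, $\mathcal V_0(A,C)=\mathbb Ef(A,C)-\log\kappa\le o(1)$, while $\delta\le(\frac12+o(1))\,I(A;B)$. Since $I(A;B)\to\infty$, we obtain $I(A;B)-\mathcal V_0(A,C)\ge(2-o(1))\,\delta$. ∎
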